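# The Price of Malice in Generalized Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Group Testing framework of Klonowski, Kowalski and Pająk, a hidden set of at most $k$ out of $n$ elements is learned through a feedback function that can process at most $\alpha$ elements. When a query contains more hidden elements, an adversary supplies the input of the feedback. An Honest Adversary must supply $\alpha$ of those elements, while a Malicious Adversary may supply any admissible input. For the best feedback of a given capacity the two adversaries are almost equally strong. Whether this is so for each specific feedback was left open.

We answer this question for non-adaptive deterministic algorithms and $n\ge k^2/\alpha$. If a feedback admits a solution with $H$ queries against the Honest Adversary, then it admits one with $O(H^{3/2}\log n)$ queries against the Malicious Adversary. The exponent $3/2$ is optimal: we construct a feedback, with a long output, whose two complexities are $O(k^{2/3}\log n)$ and $\Omega(k)$.

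More generally, for $\alpha\le k/2$ the largest ratio between the two complexities lies between $\min\{\sqrt\alpha,k/\alpha\}$ and $\min\{\alpha,k/\alpha\}$, up to factors polylogarithmic in $n$. These bounds match for $\alpha\ge (k/2)^{2/3}$.

## 1 Introduction

Group Testing, which goes back to Dorfman [6], asks for a short sequence of queries that identifies an unknown set $K$ of at most $k$ elements of a universe $N$ of size $n$. A query is a set $Q\subseteq N$, and its answer is the value of a fixed feedback function on $Q\cap K$. Klonowski, Kowalski and Pająk [7] classified feedback functions by two parameters. The *capacity* $\alpha$ is the size of the largest set that the function accepts, and the *expressiveness* $\beta$ is its number of output bits.

If $|Q\cap K|>\alpha$, we call the query *overloaded*. The input of the feedback is then chosen by an adversary, of one of two kinds.

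- **Honest:** it passes some $\alpha$ elements of $Q\cap K$. This describes a device that drops its excess input.
- **Malicious:** it passes any set of at most $\alpha$ elements of $N$. This describes a device whose behavior under overload is unspecified.

The main upper bounds of [7] hold against the Malicious Adversary, and its lower bounds hold against the Honest one. For the feedback that reports its whole input, they agree up to polylogarithmic factors. Thus the choice of adversary matters little when the algorithm designer may also choose the feedback. Usually, however, the feedback is dictated by the device. The final section of [7] raises the question of how much the adversary matters for a *specific* feedback.

Can a short solution against the Honest Adversary always be converted into a short solution against the Malicious one? If so, at what cost? We show that for $n\ge k^2/\alpha$ such a conversion exists, that its cost can be polynomial, and that the optimal exponent is $3/2$.

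**Document structure.** Section 2 defines the model and states the results, and Section 3 compares them with earlier work. Section 4 gives the conversion, which applies to every feedback. Section 5 constructs a feedback that separates the two adversaries. Section 6 discusses what remains open. Standard tools are proved in the appendix.

## 2 Framework and our contribution

Throughout, $1\le\alpha\le k\le n$ and $n\ge2$. Logarithms are binary, and all constants hidden in asymptotic notation are absolute. A *pair* means two different sets $K_1,K_2\subseteq N$, each of size at most $k$.

**Definition 1** (following [7]). A *feedback of capacity* $\alpha$ is a function $f$ defined on the subsets of $N$ of size at most $\alpha$. An algorithm is a fixed sequence of queries $Q_1,\dots,Q_t\subseteq N$.

For a hidden set $K$, the answer to $Q_i$ is $f(Q_i\cap K)$ if $|Q_i\cap K|\le\alpha$. Otherwise it is $f(Y)$, where the adversary chooses $Y$ knowing $K$, $i$ and the whole sequence.

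The sequence *solves* $(n,k)$-Group-Testing if no feedback vector can arise from both sets of a pair.

We write $\mathsf{Hon}(f)$ and $\mathsf{Mal}(f)$ for the length of a shortest solution under the Honest and the Malicious Adversary, respectively. Clearly $\mathsf{Hon}(f)\le\mathsf{Mal}(f)$. We consider only feedbacks for which $\mathsf{Hon}(f)$ is finite, and we place no limit on expressiveness.

**Distinguishing a pair.** Let $\mathrm{In}(X)=\{X\}$ if $|X|\le\alpha$, and let $\mathrm{In}(X)$ be the family of all $\alpha$-element subsets of $X$ otherwise.

**Definition 2.** A query $Q$ *distinguishes* $K_1,K_2$ if it is overloaded for neither set and $f(Q\cap K_1)\ne f(Q\cap K_2)$. It *weakly distinguishes* them if $f(Y_1)\neq f(Y_2)$ for all $Y_1\in\mathrm{In}(Q\cap K_1)$ and $Y_2\in\mathrm{In}(Q\cap K_2)$.

**Proposition 1.** *A sequence solves $(n,k)$-Group-Testing under the Malicious Adversary if and only if every pair is distinguished by one of its queries. It does so under the Honest Adversary if and only if every pair is weakly distinguished by one of its queries.*

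We use these criteria in all proofs.

### 2.1 Technical results

**Conversion for an arbitrary feedback.** Our first result assumes nothing about the structure of $f$.

**Theorem 1.** *Every feedback $f$ of capacity $\alpha$ satisfies*
$$\mathsf{Mal}(f)=O\left(\min\left\{\alpha,\frac k\alpha\right\}\cdot \mathsf{Hon}(f)\cdot\log n\right).$$
*If $n\ge k^2/\alpha$, then also*
$$\mathsf{Mal}(f)=O\left(\mathsf{Hon}(f)^{3/2}\log n\right).$$

The proof rests on two kinds of pairs for which honesty is of no help: sets that differ in one element, and sets too small to overload any query. Suitable selectors reduce every pair to one of these kinds.

**A feedback that separates the adversaries.** For $n\ge k^2/\alpha$, every feedback needs at least $k^2/(4\alpha^2)$ queries even under the Honest Adversary (see [9] and Lemma 4). The feedback in the next theorem is within a logarithmic factor of this limit under the Honest Adversary, and can be polynomially far from it under the Malicious one.

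**Theorem 2.** *Let $k\ge2\alpha$ and $n\ge k^2/\alpha$. There is a feedback $f$ of capacity $\alpha$ with*
$$\mathsf{Hon}(f)=O\left(\frac{k^2}{\alpha^2}\log n\right)$$
*and*
$$\mathsf{Mal}(f)>\begin{cases}\dfrac{k^2}{256\,\alpha^{3/2}}&\text{if }\alpha\le (k/2)^{2/3},\\[3mm]\dfrac{k^3}{2048\,\alpha^3\log k}&\text{otherwise.}\end{cases}$$

The building block of this feedback returns a short checksum on sets smaller than $\alpha$, and the whole input on sets of size exactly $\alpha$. The Honest Adversary turns each overloaded query into an input of size exactly $\alpha$, so an algorithm gains by overloading queries slightly on purpose. Under the Malicious Adversary the algorithm has to hit the size $\alpha$ exactly, and many hidden sets avoid that.

**Consequences.** Let $\Gamma(n,k,\alpha)$, the *price of malice*, be the maximum of $\mathsf{Mal}(f)/\mathsf{Hon}(f)$ over all feedbacks of capacity $\alpha$.

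**Corollary 1.**

1. *The exponent $3/2$ in Theorem 1 cannot be lowered, even if $n=k^2$ and an arbitrary power of $\log n$ is allowed as a factor.*
2. *If $k\ge2\alpha$ and $n\ge k^2/\alpha$, then*
$$\Omega\left(\frac{\min\{\sqrt\alpha,\,k/\alpha\}}{\log^2n}\right)\le\Gamma(n,k,\alpha)\le O\left(\min\{\alpha,\,k/\alpha\}\log n\right).$$
*If moreover $\alpha\ge(k/2)^{2/3}$, then $\Gamma(n,k,\alpha)$ equals $k/\alpha$ up to factors polylogarithmic in $n$.*

*Proof.* For the first part, apply Theorem 2 with $n=k^2$ and $\alpha=\lfloor(k/2)^{2/3}\rfloor$. It gives $\mathsf{Hon}(f)=O(k^{2/3}\log k)$ and $\mathsf{Mal}(f)>k/128$. The second part combines the two theorems with the fact that $\alpha\ge(k/2)^{2/3}$ is equivalent to $\sqrt\alpha\ge k/(2\alpha)$. ∎

In particular, for $n=k^2$ the price of malice is polynomial in $k$ at every capacity $\alpha=\lfloor k^{c}\rfloor$ with fixed $0<c<1$. Table 1 summarizes the results.

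| Quantity | Upper bound (Thm 1) | Attained (Thm 2) |
|---|---|---|
| $\mathsf{Mal}(f)$ in terms of $H=\mathsf{Hon}(f)$ | $H^{3/2}$ | $H^{3/2}$ |
| $\Gamma$ for $(k/2)^{2/3}\le\alpha\le k/2$ | $k/\alpha$ | $k/\alpha$ |
| $\Gamma$ for $\alpha<(k/2)^{2/3}$ | $\min\{\alpha,k/\alpha\}$ | $\sqrt\alpha$ |

*Table 1: Results for $n\ge k^2/\alpha$, with factors polylogarithmic in $n$ omitted. The last row is not tight.*

## 3 Previous and related work

**Feedbacks of bounded capacity.** For the feedback that returns its input, [7] gives a solution with $O((k/\alpha)^2\log n)$ queries under the Malicious Adversary when $\alpha>18\log k$. For $n>k^2\log n/\log k$, it proves a lower bound of $\Omega((k/\alpha)^2/\log k)$ for every feedback under the Honest Adversary. It also separates two *feedbacks* with equal parameters. Theorem 2 instead separates two *adversaries* on one feedback.

Kowalski and Pająk [9] study feedbacks that return a fixed value on overload. They prove a lower bound of $\Omega(\min\{(k/\alpha)^2,n/\alpha\})$ and give nearly optimal explicit solutions for capped counting. Our Lemma 4 is their lower-bound argument, repeated for the present model.

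For $n\ge k^2/\alpha$, this lower bound and the classical superimposed codes of length $O(k^2\log n)$ yield $\Gamma=O(\alpha^2\log n)$. We know of no earlier bound on $\mathsf{Mal}(f)$ in terms of $\mathsf{Hon}(f)$ and $\log n$ alone, and of no earlier polynomial separation between them.

**Selectors.** Lemma 1 is a variant of the selectors of De Bonis, Gąsieniec and Vaccaro [5], of their generalization by De Bonis [4], and of the selectors under interference of [9]. The families in Lemma 2 are essentially the locally thin codes of [4], which extend selective families [3]. We claim no novelty for these two lemmas. The idea of intersecting the queries of a solution with the sets of a selector appears in the lower-bound proof of [7].

**Other tools.** Our checksum is a Gilbert–Varshamov syndrome. It plays the role of the bounded-contention codes of [2], which are also used in [7]. Fact 2 is the standard Schwartz–Zippel bound on the Boolean cube, see [10]. For the use of polynomials to count cube points outside a union of hyperplanes, see Alon and Füredi [1]. Growing a query in small steps until it crosses a threshold is a discrete continuity argument of the kind used in Knuth's balanced codes [8].

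## 4 Upper bound for every feedback

**Basic notation and tools.** Let $V\subseteq N$, and let $u,\delta,a$ be positive integers. We use two kinds of families $\mathcal R$ of subsets of $V$.

- $\mathcal R$ is a *$(u,\delta,a)$-selector* on $V$ if, for all $S\subseteq U\subseteq V$ with $|S|\ge\delta$ and $|U|\le u$, some $R\in\mathcal R$ satisfies $R\cap S\neq\emptyset$ and $|R\cap U|\le a$.
- $\mathcal R$ is *$(u,a)$-thin* on $V$ if, for every nonempty $S\subseteq V$ with $|S|\le u$, some $R\in\mathcal R$ satisfies $1\le|R\cap S|\le a$.

The next two lemmas are proved in the appendix.

**Lemma 1.** *If $a\le u$, there is a $(u,\delta,a)$-selector on $V$ of size $O\big(\big(\frac ua+\frac{u^2}{a^2\delta}\big)\log n\big)$.*

**Lemma 2.** *There is a $(u,a)$-thin family on $V$ of size $O(\lceil u/a\rceil\log n)$.*

**Main technical tools.** We first show that the two adversaries are equally strong on sets that differ in one element.

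**Lemma 3.** *Let $x\in K$. If $Q$ weakly distinguishes $K$ and $K\setminus\{x\}$, then $x\in Q$, $|Q\cap K|\le\alpha$, and $Q$ distinguishes these sets.*

*Proof.* If $x\notin Q$, the two intersections are equal, so they admit a common input. If $x\in Q$ and $|Q\cap K|>\alpha$, then $(Q\cap K)\setminus\{x\}$ has an $\alpha$-element subset, which again is an admissible input for both sets. Hence $x\in Q$ and $Q$ is overloaded for neither set. For such a query the two notions in Definition 2 coincide. ∎

Taking $K=\{x\}$, we see that finiteness of $\mathsf{Hon}(f)$ implies
$$f(\{x\})\ne f(\emptyset)\quad\text{for every }x\in N.\tag{1}$$
Thus the $n$ singleton queries distinguish all pairs, and $\mathsf{Mal}(f)\le n$.

**Lemma 4** (cf. [9, Theorem 2]). *Every feedback of capacity $\alpha$ satisfies $\mathsf{Hon}(f)\ge\min\left\{\frac n{2\alpha},\frac{k^2}{4\alpha^2}\right\}$.*

*Proof.* Consider a solution of length $t<n/(2\alpha)$. Its queries of size at most $\alpha$ cover fewer than $n/2$ elements. So there is a set $A$ of $\lceil k/2\rceil$ elements that lie in no such query.

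For $x\in A$, let $w(x)$ be the number of queries $Q$ with $x\in Q$ and $|Q\cap A|\le\alpha$. Each of these queries has more than $\alpha$ elements. Choose from each of them $\alpha$ elements other than $x$, and let $K$ consist of $A$ and the chosen elements.

Every query containing $x$ is overloaded for $K$. By Lemma 3 no query weakly distinguishes $K$ and $K\setminus\{x\}$, so $|K|>k$. Since $|K|\le\lceil k/2\rceil+\alpha w(x)$, we get $w(x)\ge k/(2\alpha)$.

Each query is counted in $w(x)$ for at most $\alpha$ elements $x\in A$. Therefore $\alpha t\ge\sum_{x\in A}w(x)\ge k^2/(4\alpha)$. ∎

We now treat pairs according to the size of their symmetric difference.

**Lemma 5.** *Let $H=\mathsf{Hon}(f)$, and let $1\le\Delta\le k$ be an integer.*

1. *Some $O(\Delta H\log n)$ queries distinguish all pairs with $|K_1\triangle K_2|\le\Delta$.*
2. *Some $O\big(\frac{k^2}{\Delta}\log n\big)$ queries distinguish all pairs with $|K_1\triangle K_2|\ge\Delta$.*
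3. *Some $O\big(\frac k\alpha H\log n\big)$ queries distinguish all pairs with $|K_1\triangle K_2|\ge\lceil k/\alpha\rceil$.*

*Proof.* Let $\mathcal Q$ be a solution of length $H$ under the Honest Adversary. For a pair, put $S=K_1\triangle K_2$ and $U=K_1\cup K_2$, so that $|U|\le2k$. Note that $Q$ distinguishes $K_1\cap R$ and $K_2\cap R$ exactly when $Q\cap R$ distinguishes $K_1$ and $K_2$.

*Part 1.* Let $\mathcal R$ be a $(\Delta,1)$-thin family on $N$ from Lemma 2. Ask all queries $Q\cap R$ with $Q\in\mathcal Q$ and $R\in\mathcal R$. For some $R$ we have $|R\cap S|=1$, so $K_1\cap R$ and $K_2\cap R$ differ in exactly one element. Some $Q\in\mathcal Q$ weakly distinguishes these two sets, and by Lemma 3 it distinguishes them.

*Part 2.* Ask the sets of a $(2k,\Delta,1)$-selector on $N$ from Lemma 1. One of them satisfies $R\cap U=\{x\}$ with $x\in S$. Its intersections with the two sets are $\{x\}$ and $\emptyset$, so it distinguishes them by (1).

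*Part 3.* Let $\mathcal R$ be a $(2k,\lceil k/\alpha\rceil,\alpha)$-selector on $N$. By Lemma 1 we may take $|\mathcal R|=O(\frac k\alpha\log n)$. Again ask all queries $Q\cap R$. For some $R$, the sets $K_1\cap R$ and $K_2\cap R$ are different and have at most $\alpha$ elements each. Some $Q\in\mathcal Q$ weakly distinguishes them. They overload no query, so $Q$ distinguishes them. ∎

*Proof of Theorem 1.* Parts 1 and 3 of Lemma 5 with $\Delta=\lceil k/\alpha\rceil$ give
$$\mathsf{Mal}(f)=O\left(\frac k\alpha H\log n\right).\tag{2}$$

Parts 1 and 2 with $\Delta=\alpha$ give $\mathsf{Mal}(f)=O((\alpha H+k^2/\alpha)\log n)$. If $H\ge k^2/(4\alpha^2)$, this is $O(\alpha H\log n)$. Otherwise $H\ge n/(2\alpha)$ by Lemma 4, and then $\mathsf{Mal}(f)\le n\le2\alpha H$. This proves the first statement.

If $n\ge k^2/\alpha$, then Lemma 4 gives $k/\alpha\le2\sqrt H$. Substituting this into (2) proves the second statement. ∎

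## 5 Lower bound: a feedback that separates the adversaries

In this section $k\ge2\alpha$ and $n\ge k^2/\alpha$. We use two standard facts, whose short proofs are in the appendix.

**Fact 1.** *Let $C$ be a set of size $D$, let $d\ge1$ be an integer, and let $\lambda=\lfloor(d-1)\log D\rfloor+1$. There is a map $\sigma:C\to\{0,1\}^\lambda$ such that the bitwise XOR $\sigma(Y)=\bigoplus_{y\in Y}\sigma(y)$ is nonzero whenever $1\le|Y|\le d$.*

For $d=1$, the value $\sigma(Y)$ is simply the parity of $|Y|$.

**Fact 2.** *If a real polynomial of degree at most $m$ in $D$ variables is nonzero at some point of $\{0,1\}^D$, then it is nonzero at no fewer than $2^{D-m}$ such points.*

### 5.1 The feedback

Fix integers $D$ and $d$ with $\alpha\le D\le k/2$ and $d\ge1$. Let $b=\lfloor k^2/D^2\rfloor$. Then
$$k\le\frac{k^2}{2D}\le bD\le\frac{k^2}D\le n.\tag{3}$$

Choose disjoint sets $C_1,\dots,C_b\subseteq N$ of size $D$, called *cores* and ordered by their indices. Let $Z$ be the rest of $N$. On each core fix a map $\sigma$ from Fact 1. For a subset $Y$ of a core with $|Y|\le\alpha$, put
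$$g(Y)=\begin{cases}(0,\sigma(Y))&\text{if }|Y|<\alpha,\\(1,Y)&\text{if }|Y|=\alpha.\end{cases}$$

**Definition 3.** For $X\subseteq N$ with $|X|\le\alpha$, let
$$f_{D,d}(X)=\begin{cases}g(X\cap C_i)&\text{if }C_i\text{ is the first core that meets }X,\\(1,X)&\text{if }\emptyset\ne X\subseteq Z,\\(0,\mathbf 0)&\text{if }X=\emptyset.\end{cases}$$

Thus $f_{D,d}$ agrees with $g$ on the subsets of each core, including the empty set, and it is injective on the subsets of $Z$ in its domain. The separation arises inside a single core. Reporting only the first core prevents an algorithm from sharing its queries among the cores.

### 5.2 Few queries under the Honest Adversary

**Lemma 6.** *Let $\rho$ be a power of two with $1\le\rho\le\min\{\sqrt\alpha,k/(2\alpha)\}$. Let $D=\rho\alpha$ and $d=\lceil\alpha/(4\rho^2)\rceil$. For each core $C$ there are $O(\rho^2\log n)$ queries contained in $C$ such that any two different subsets of $C$ are weakly distinguished by one of them under $f_{D,d}$.*

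*Proof.* Split $C$ into $\rho$ *blocks* of size $\alpha$. Split each block into $\rho$ *pieces* of size at most $s=\lceil\alpha/\rho\rceil$. By the choice of $d$,
$$\alpha\le4\rho^2d\qquad\text{and}\qquad s\le2\alpha/\rho\le8\rho d.$$

*Definition of the queries.* We use three families.

- $\mathcal Q_1$ is a $(2\alpha,d)$-thin family on $C$. By Lemma 2 it has size $O(\rho^2\log n)$.
- $\mathcal Q_2$ consists of a $(2s,d)$-thin family on each block. It has size $\rho\cdot O(\rho\log n)$.
- $\mathcal Q_3$ is defined by a complete binary tree whose leaves are the blocks. Identify each node with the union of the blocks below it. For each non-root node $A$, list the pieces $P_1,\dots,P_\ell$ of its sibling, and include the queries $A\cup P_1\cup\dots\cup P_j$ for $1\le j\le\ell$. Each level below the root contributes $\rho^2$ queries, so $|\mathcal Q_3|\le\rho^2\log\rho$.

Following the path from a leaf to the root gives the property of $\mathcal Q_3$ that we need.

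> **Chain Property.** For every block $B$ there is a chain $B=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_L=C$ such that $Q_j\in\mathcal Q_3$ and $|Q_j\setminus Q_{j-1}|\le s$ for all $j\ge1$.

Fix different sets $K_1,K_2\subseteq C$ and put $S=K_1\triangle K_2$.

**Claim.** If $R\subseteq C$ is overloaded for neither set and $1\le|R\cap S|\le d$, then $R$ distinguishes $K_1,K_2$.

*Proof of the Claim.* The sets $Y_1=R\cap K_1$ and $Y_2=R\cap K_2$ are different. If one of them has size $\alpha$, its value under $g$ is taken at no other set. Otherwise $\sigma(Y_1)\oplus\sigma(Y_2)=\sigma(R\cap S)\neq\mathbf 0$. In both cases $g(Y_1)\neq g(Y_2)$. ∎

Choose a block $B$ that meets $S$. There are three cases.

*Case 1: $|K_1|\le\alpha$ and $|K_2|\le\alpha$.* No query is overloaded, and $|S|\le2\alpha$. The Claim applies to some query of $\mathcal Q_1$.

*Case 2: $|B\cap S|\le2s$.* Some query $R\in\mathcal Q_2$ contained in $B$ satisfies $1\le|R\cap S|\le d$. Since $|B|=\alpha$, this query is not overloaded, and the Claim applies.

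*Case 3: $|B\cap S|>2s$, and one of $K_1,K_2$ has more than $\alpha$ elements.* The chain of $B$ starts with a set that is overloaded for neither $K_1$ nor $K_2$. It ends with $C$, which is overloaded for at least one of them. Let $Q$ be the first set of the chain that is overloaded for at least one of them.

Then $Q\in\mathcal Q_3$ and $B\subseteq Q$. By the Chain Property, $|Q\cap K_1|$ and $|Q\cap K_2|$ are both at most $\alpha+s$. Hence
$$2\,|Q\cap K_1\cap K_2|=|Q\cap K_1|+|Q\cap K_2|-|Q\cap S|<2(\alpha+s)-2s=2\alpha.\tag{4}$$

Take any $Y_1\in\mathrm{In}(Q\cap K_1)$ and $Y_2\in\mathrm{In}(Q\cap K_2)$. At least one of them has exactly $\alpha$ elements, so $g(Y_1)=g(Y_2)$ would force $Y_1=Y_2$. This common set would be an $\alpha$-element subset of $Q\cap K_1\cap K_2$, contradicting (4). Thus $Q$ weakly distinguishes $K_1,K_2$. ∎

**Lemma 7.** *With $D$ and $d$ as in Lemma 6, $\mathsf{Hon}(f_{D,d})=O\big(\frac{k^2}{\alpha^2}\log n\big)$.*

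*Proof.* Ask the queries of Lemma 6 for every core, together with a $(2k,1,\alpha)$-selector on $Z$. Since $b\rho^2\le k^2/\alpha^2$, Lemmas 1 and 6 give the stated length.

Suppose that $K_1\cap C\ne K_2\cap C$ for some core $C$. The queries contained in $C$ see only these two subsets, so one of them weakly distinguishes the pair.

Otherwise $K_1$ and $K_2$ differ on $Z$. Then some set of the selector has different intersections with them, both of size at most $\alpha$. The feedback is injective on such subsets of $Z$, so this query distinguishes the pair. ∎

### 5.3 Many queries under the Malicious Adversary

Here $D$ and $d$ are arbitrary parameters as in Section 5.1, and $\lambda$ is as in Fact 1. We start with a single core.

**Lemma 8.** *Let $C$ be a core, and let $Q_1,\dots,Q_m$ be queries with $m<D/(\lambda+1)$. There are different sets $S_1,S_2\subseteq C$ such that, for every $j\le m$,*
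$$|Q_j\cap S_1|\ne\alpha,\qquad|Q_j\cap S_2|\ne\alpha,\qquad\sigma(Q_j\cap S_1)=\sigma(Q_j\cap S_2).$$

*Proof.* The polynomial
$$\prod_{j=1}^m\Big(\sum_{x\in Q_j\cap C}z_x-\alpha\Big)$$
in the variables $(z_x)_{x\in C}$ has degree at most $m$ and is nonzero at the origin. By Fact 2, at least $2^{D-m}$ sets $S\subseteq C$ satisfy $|Q_j\cap S|\ne\alpha$ for all $j$.

The vector $(\sigma(Q_j\cap S))_{j\le m}$ takes at most $2^{\lambda m}<2^{D-m}$ values. So two of these sets have the same vector. ∎

Next we show that some core is the first core of only a few queries, and that all other queries meeting it can be masked by elements of earlier cores.

**Lemma 9.** $\displaystyle\mathsf{Mal}(f_{D,d})>\frac{k^2}{128(\lambda+1)D}.$

*Proof.* Consider any sequence of $t\le k^2/(128(\lambda+1)D)$ queries. We say that a query is *owned* by the first core that it meets, and that it *visits* every other core that it meets.

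*Random choice of a core and a mask.* Let $p=k/(16bD)$, which is at most $1/16$ by (3). Choose $i\in\{1,\dots,b\}$ uniformly at random. Form a set $W_0$ by including each element of $C_1\cup\dots\cup C_{i-1}$ independently with probability $p$.

Let $m$ be the number of queries owned by $C_i$. Let $v$ be the number of queries that visit $C_i$ and are disjoint from $W_0$. Using (3),
$$\mathbb E[m]\le\frac tb\le\frac{2tD^2}{k^2}\le\frac D{64(\lambda+1)},\qquad\mathbb E[|W_0|]\le pbD=\frac k{16}.$$

To bound $v$, fix a query and let $i_0<i_1<\cdots$ be the indices of the cores that it meets. It visits $C_i$ only if $i=i_j$ for some $j\ge1$. In that case it has at least $j$ elements in earlier cores, so it misses $W_0$ with probability at most $(1-p)^j$. Since $\lambda\ge1$,
$$\mathbb E[v]\le\frac tb\sum_{j\ge1}(1-p)^j\le\frac t{bp}=\frac{16tD}k\le\frac k{16}.$$

By Markov's inequality, the events $m\ge D/(\lambda+1)$, $|W_0|>k/4$ and $v>k/4$ have probabilities at most $1/64$, $1/4$ and $1/4$. Fix an outcome in which none of them occurs.

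*Definition of the pair.* Each of the $v$ queries contains an element of a core earlier than $C_i$. Add one such element per query to $W_0$. The resulting set $W\subseteq C_1\cup\dots\cup C_{i-1}$ has at most $k/2$ elements and meets every query that visits $C_i$.

Apply Lemma 8 to $C_i$ and the $m$ queries that it owns, obtaining $S_1$ and $S_2$. Put
$$K_1=W\cup S_1,\qquad K_2=W\cup S_2.$$
These sets are different, and each has at most $k/2+D\le k$ elements.

*No query distinguishes the pair.* It suffices to consider a query $Q$ that is overloaded for neither set.

- If $Q$ misses $C_i$, then $Q\cap K_1=Q\cap K_2$.
- If $Q$ visits $C_i$, then $Q\cap W\ne\emptyset$. The two intersections agree on all cores before $C_i$ and meet at least one of these cores. By Definition 3 their feedbacks are equal.
- If $Q$ is owned by $C_i$, then $Q\cap W=\emptyset$, so the intersections are $Q\cap S_1$ and $Q\cap S_2$. By Lemma 8 neither has size $\alpha$, so both are smaller. Their checksums are equal, and hence so are their feedbacks.

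By Proposition 1, the sequence is not a solution under the Malicious Adversary. ∎

*Proof of Theorem 2.* Let $\rho$ be the largest power of two not exceeding $\min\{\sqrt\alpha,k/(2\alpha)\}$. Since $k\ge2\alpha$, we have $\rho\ge1$. Take $f=f_{D,d}$ with $D=\rho\alpha$ and $d=\lceil\alpha/(4\rho^2)\rceil$. Lemma 7 gives the bound on $\mathsf{Hon}(f)$.

If $\alpha\le(k/2)^{2/3}$, the minimum equals $\sqrt\alpha$, so $\sqrt\alpha/2<\rho\le\sqrt\alpha$. Then $d=\lambda=1$ and $D\le\alpha^{3/2}$. Lemma 9 gives $\mathsf{Mal}(f)>k^2/(256\,\alpha^{3/2})$.

Otherwise $\rho>k/(4\alpha)$. Since $\rho^2\le\alpha$, we have $d\le2\alpha/\rho^2$, and therefore
$$\lambda+1\le(d-1)\log k+2\le2d\log k\le\frac{4\alpha\log k}{\rho^2}.$$
Lemma 9 now gives
$$\mathsf{Mal}(f)>\frac{k^2\rho}{512\,\alpha^2\log k}>\frac{k^3}{2048\,\alpha^3\log k}.\qquad∎$$

## 6 Discussion of results and open directions

**Small capacities.** For $\alpha<(k/2)^{2/3}$ we have not determined the price of malice. Theorem 1 uses a solution only through two kinds of pairs: sets that differ in one element, and sets of size at most $\alpha$. For $\alpha\le\sqrt k$ this information cannot give a factor below $\alpha$, apart from logarithms.

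To see this, let $k\ge2\alpha$ and $n\ge k^2/\alpha$, and consider $f_{\alpha,1}$. The cores themselves, together with a $(2k,1,\alpha)$-selector on $Z$, distinguish all pairs of the first kind. A $(2\alpha,1,1)$-selector on $N$ distinguishes all pairs of the second kind. For $\alpha\le\sqrt k$ these are $O((k/\alpha)^2\log n)$ queries in total, whereas Lemma 9 gives $\mathsf{Mal}(f_{\alpha,1})>k^2/(256\alpha)$. A better conversion would have to exploit how a solution treats the remaining pairs.

**Small expressiveness.** The feedback in Theorem 2 outputs entire sets of $\alpha$ elements. It would be interesting to know whether a polynomial separation is possible with one output bit, or whether the price of malice is bounded by a polynomial in $\beta$ and $\log n$.

**Small universes.** For $n<k^2/\alpha$, Lemma 4 still gives $\mathsf{Hon}(f)\ge k/(4\alpha)$. So (2) yields $\mathsf{Mal}(f)=O(\mathsf{Hon}(f)^2\log n)$. We do not know the optimal exponent in this range.

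## References

[1] N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European Journal of Combinatorics*, 14, 1993.

[2] K. Censor-Hillel, B. Haeupler, N. Lynch, and M. Médard. Bounded-contention coding for the additive network model. *Distributed Computing*, 28, 2015.

[3] A. Clementi, A. Monti, and R. Silvestri. Selective families, superimposed codes, and broadcasting on unknown radio networks. In *SODA*, 2001.

[4] A. De Bonis. Conflict resolution in multiple access channels supporting simultaneous successful transmissions. arXiv:1606.03198, 2016.

[5] A. De Bonis, L. Gąsieniec, and U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM Journal on Computing*, 34, 2005.

[6] R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14, 1943.

[7] M. Klonowski, D. R. Kowalski, and D. Pająk. Generalized framework for group testing: Queries, feedbacks and adversaries. arXiv:2112.01340, 2021.

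[8] D. E. Knuth. Efficient balanced codes. *IEEE Transactions on Information Theory*, 32, 1986.

[9] D. R. Kowalski and D. Pająk. Efficient deterministic quantitative group testing for precise information retrieval. arXiv:2112.02427, 2021. See also: Scalable and efficient non-adaptive deterministic group testing. In *NeurIPS*, 2022.

[10] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

## A Auxiliary tools

### A.1 Proof of Proposition 1

The adversary makes a separate choice for each position of the sequence. Hence the feedback vectors that can arise from $K$ form a Cartesian product of nonempty sets, one for each query. Two such products are disjoint exactly when their factors are disjoint at some position.

Under the Honest Adversary, the factor for $Q$ is the image of $\mathrm{In}(Q\cap K)$ under $f$. Under the Malicious Adversary, it is $\{f(Q\cap K)\}$ if $Q$ is not overloaded. Otherwise it is the whole image of $f$, which meets every other factor. Both criteria follow. ∎

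### A.2 Proof of Lemma 1

Decreasing $\delta$ strengthens the requirement. So it suffices to assume $\delta\le\lceil u/a\rceil$ and to construct a selector of size
$$t=\left\lceil\frac{1024\,u^2}{a^2\delta}\log n\right\rceil.$$
Note that then $\delta\le u$ and $\delta\le2u/a$. It also suffices to consider sets $S$ of size exactly $\delta$.

Choose $t$ sets independently, putting each element of $V$ in each set independently with probability $p=a/(8u)$. We have $\delta p\le1/4$.

Fix $S$, and call a chosen set *good* if it contains exactly one element of $S$. Each set is good with probability $\delta p(1-p)^{\delta-1}\ge\delta p/2$. The expected number of good sets is therefore at least $\mu=64(u/a)\log n$. By the Chernoff bound, fewer than $\mu/2$ sets are good with probability at most $e^{-\mu/8}\le n^{-4\delta}$.

Now fix $U\supseteq S$ with $|U|\le u$. Condition on the intersections of the chosen sets with $S$, and suppose that at least $\mu/2$ sets are good. A good set fails the requirement only if it contains at least $a$ elements of $U\setminus S$. These events are independent, and each has probability at most
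$$\binom uap^a\le(e/8)^a\le2^{-a}.$$
So all good sets fail with probability at most $2^{-a\mu/2}=n^{-32u}$.

There are at most $n^\delta$ choices of $S$, and at most $n^{2u}$ choices of $(S,U)$. The total failure probability is at most $n^{-3\delta}+n^{-30u}<1$. ∎

### A.3 Proof of Lemma 2

The set $V$ itself handles every nonempty $S$ with $|S|\le a$. For each $1\le j\le\lceil\log(u/a)\rceil$, add a $(2^ja,\,2^{j-1}a,\,a)$-selector on $V$. Applied with $U=S$, it handles all $S$ with $2^{j-1}a\le|S|\le2^ja$. By Lemma 1 its size is $O(2^j\log n)$, and summing over $j$ gives the bound. ∎

### A.4 Proof of Fact 1

Choose the vectors one at a time, so that each differs from the XOR of every set of at most $d-1$ earlier vectors, including the empty set. There are at most $D-1$ earlier vectors, so at most $D^{d-1}<2^\lambda$ values are excluded and a choice is always available. If $1\le|Y|\le d$, the rule applied to the last element of $Y$ gives $\sigma(Y)\ne\mathbf 0$. ∎

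### A.5 Proof of Fact 2

Replace the polynomial by the multilinear polynomial that agrees with it on the cube. This polynomial is nonzero and has degree at most $m$. Pick a monomial of maximum degree $m'\le m$ with a nonzero coefficient.

Any assignment of zeros and ones to the other $D-m'$ variables leaves this coefficient unchanged. Each such assignment therefore yields a nonzero multilinear polynomial, which is nonzero at some Boolean point. This gives at least $2^{D-m'}\ge2^{D-m}$ points. ∎
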